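# How Much Does LoRA+ Help? Sharp Training Times for SGD in a Linearized Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA+ (Hayou et al., 2024a) trains the adapter matrices $B$ and $A$ with learning rates in a fixed ratio $\lambda$, and a scaling argument suggests $\lambda=\Theta(n)$ at width $n$. That argument gives neither the speedup nor its dependence on the task. We compute both for one-pass SGD on a linearized layer with fixed adapter rank, well-conditioned Gaussian features, and noisy labels that depend on finitely many directions. For learning rates in an explicit stable range, and under a spectral gap condition, the initial plateau lasts $(T+o(1))\,n\log n$ steps, where $T$ is an explicit piecewise linear function of $\log\lambda/\log n$. At a fixed product of the learning rates, the ratio $\Theta(n)$ minimizes $T$ exactly when one inequality between three growth rates holds. Otherwise the optimal exponent is a different explicit number. When $A$ is the randomly initialized factor, no ratio $\lambda\ge1$ in this range beats equal learning rates by more than a factor $3/2$, and this constant is sharp. When $B$ is the random factor, equal learning rates need $\Omega(n^2)$ steps as long as the loss stays bounded, while LoRA+ needs $O(n\log n)$.

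## 1. Introduction

Low Rank Adaptation (LoRA; Hu et al., 2021) finetunes a weight matrix by adding a trainable product $BA$ of small rank. Hayou, Ghosh and Yu (2024a) studied the first few updates of a very wide network. They found that both factors contribute stably at order one when $\eta_A=\Theta(n^{-1})$ and $\eta_B=\Theta(1)$, and proposed LoRA+, which fixes a large ratio $\lambda=\eta_B/\eta_A$.

Their experiments show effects that this analysis does not predict. The speedup is at most about twofold, it is absent on some tasks, and the best ratio changes with the initialization. They leave a task-dependent choice of $\lambda$ as an open problem.

To solve it, one has to follow training until something is learned. If the task involves a few directions among $n$, this takes order $n\log n$ samples. Over that horizon, gradient noise can change the sizes of $A$ and $B$ by powers of $n$, and these sizes are what the ratio is meant to control. In this paper, we follow SGD over the whole horizon in a linearized model, at step sizes where this effect is of leading order.

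**Related Work.** Hayou et al. (2024b) and Chen et al. (2026) extend the fixed-horizon scaling analysis to the initialization and the rank. Liao and Yu (2026) show that large ratios amplify initialization noise, over horizons $o(\sqrt n)$. Lee et al. (2026) find empirically that tuned LoRA competes with many of its variants. It is known that changing the ratio amounts to rescaling the initialization (Zhang et al., 2025; Schulman et al., 2025), and we use this fact.

The closest result on training time is by Nwemadji et al. (2026). They compute a LoRA escape time in an isotropic single-index model, with one learning rate that tends to zero. The $n\log n$ search phase of online SGD was established by Ben Arous et al. (2021), and its constant was studied by Arnaboldi et al. (2023). Deterministic limits of SGD over $O(n)$ steps, including the drift caused by noise, are due to Ben Arous et al. (2022) and Collins-Woodfin et al. (2023). Small initializations are known to begin with a power iteration (Soltanolkotabi et al., 2023), and gradient noise is known to balance the two factors (Ziyin et al., 2024). Our result comes from resolving the competition between these last two effects. To our knowledge, it is the first sharp training time for LoRA as a function of both learning rates.

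**Contributions.** All results concern the model of Section 2.

- Theorem 1 gives the length of the plateau, with its exact leading constant, under stability and gap conditions.
- Theorem 2 shows that, for a small product of learning rates, the loss drops at that time. For rank-one tasks, this is the time needed to reach any fixed accuracy.
- Theorem 3 gives a lower bound for ratios beyond $\Theta(n)$ in the unfavorable direction, for all learning rates that keep the loss bounded.
- Corollary 1 derives the optimal exponent of the ratio and the bound $3/2$.

## 2. Setup and Definitions

Expand the scalar output of a pretrained network to first order in one $n\times n$ weight matrix. The adapter then contributes
$$f=n^{-1/2}g^\top BAx,\qquad B\in\mathbb R^{n\times r},\quad A\in\mathbb R^{r\times n}.$$
Here $x$ is the layer input and $n^{-1/2}g$ is the backpropagated vector. This normalization corresponds to a readout with variance $1/n$, as in the toy network of Hayou et al. (2024a). The label $y$ is the residual of the pretrained model, and the loss is $L=\frac12\mathbb E(y-f)^2$.

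**Assumption 1 (Task).** The vectors $g\sim\mathcal N(0,H)$ and $x\sim\mathcal N(0,\Sigma)$ are independent. The eigenvalues of $H$ and $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\operatorname{tr}H=\operatorname{tr}\Sigma=n$. The label is
$$y=\phi(\Theta_1^\top g,\Theta_2^\top x)+\sigma\xi,$$
where $\Theta_1,\Theta_2\in\mathbb R^{n\times k}$ and $\xi$ is an independent standard Gaussian. Every moment of $y$ is bounded uniformly in $n$. The numbers $r$, $k$, $\kappa>1$ and $\sigma>0$ are fixed.

Independence of $g$ and $x$ is the Kronecker-factored curvature model of Martens and Grosse (2015). The function $\phi$ can be nonlinear. We write
$$v=\mathbb Ey^2,\qquad G=\mathbb E[y\,gx^\top],$$
and let $s_1\ge s_2$ be the two largest singular values of $G$, which has rank at most $k$.

**Training.** Each SGD step uses one fresh sample and updates $A$ and $B$ simultaneously, with constant rates $\eta_A$ and $\eta_B=\lambda\eta_A$. We consider both usual initializations:

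- `Init[1]`: $A_{ij}\sim\mathcal N(0,1/n)$ and $B=0$.
- `Init[2]`: $B_{ij}\sim\mathcal N(0,1)$ and $A=0$.

Set
$$\eta=\sqrt{n\eta_A\eta_B},\qquad U=(n/\lambda)^{1/4}n^{-1/2}B,\qquad V=(\lambda/n)^{1/4}A^\top .$$
Then $f=g^\top UV^\top x$. With $e=y-f$, the update is
$$U\leftarrow U+\frac\eta n\,e\,gx^\top V,\qquad V\leftarrow V+\frac\eta n\,e\,xg^\top U.\tag{1}$$
The random factor starts with entries of variance $\varepsilon^2/n$, where
$$\varepsilon=(\lambda/n)^{1/4}\ \text{ for Init[1]},\qquad \varepsilon=(n/\lambda)^{1/4}\ \text{ for Init[2]}.$$
All ratios with the same $\eta$ therefore run the same Markov chain from different starting points. This is why we compare ratios at fixed $\eta$.

**Definition 1 (Plateau Length).** Let $\mathcal C_j=\langle G,U_jV_j^\top\rangle$ be the correlation $\mathbb E[yf]$ after $j$ steps. The plateau length $\tau_\delta$ is the first $j$ with $\mathcal C_j\ge\delta$.

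Since $L=L(0)-\mathcal C+\frac12\mathbb Ef^2$, the loss cannot improve by $\delta$ before step $\tau_\delta$.

**Notation.** Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

## 3. An Intuitive Analysis: Signal against Noise

This section is heuristic and introduces the constants in the theorems. Measure time in units of $n$ steps. Suppose that $U^\top HU\approx pI$ and $V^\top\Sigma V\approx qI$. On average, the stacked matrix $(U;V)$ then moves according to
$$K(p,q)=\eta\begin{pmatrix}-qH&G\\G^\top&-p\Sigma\end{pmatrix}.$$

While the factors are small, their component along the task, the *signal*, grows at rate
$$\gamma_0=\lambda_{\max}(K(0,0))=\eta s_1 .$$
The noise injected into each factor is proportional to the size of the other. The remaining components therefore also grow exponentially, at rate
$$\omega=\frac{\eta^2v}{2n}\sqrt{\operatorname{tr}H^2\,\operatorname{tr}\Sigma^2}.$$
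This growth stops at a *noise floor* $p=q=c$, where $c$ is the smaller root of $2c=\eta(v+(r+2)c^2)$:
$$c=\frac{\eta v}{1+\sqrt{1-(r+2)\eta^2v}} .$$
From then on, the signal grows at the reduced rate
$$\gamma_1=\lambda_{\max}(K(c,c)).$$

Take $\varepsilon=n^{-a}$. The signal starts at $n^{-1/2-a}$, and the noise floor is reached at time $(a/\omega)\log n$. Increasing $a$ makes the initial signal smaller, but lengthens the period in which it grows at the faster rate. The optimal ratio balances these two effects.

## 4. Training Time in the Infinite Width Limit

**Assumption 2 (Learning Rates).** The number $\eta>0$ is fixed, $\varepsilon^2\le\eta v/2$, and $\varepsilon=n^{-a+o(1)}$ for some $a\ge0$. The quantities $v,\omega,s_1,s_2,\gamma_1$ converge, and their limits satisfy
$$(r+2)\eta^2v<1,\qquad \gamma_1>\eta s_2 .$$

The first inequality ensures that the noise floor exists. The second is a gap condition, which reads $\gamma_1>0$ for rank-one $G$. If $s_1>s_2$ in the limit, both hold for all small $\eta$.

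For $\lambda=n^\theta$, we have $a=(1-\theta)/4$ with `Init[1]` and $a=(\theta-1)/4$ with `Init[2]`. The LoRA+ scaling is $a=0$. Equal learning rates with `Init[1]` give $a=1/4$.

Using the limiting values, put $\bar\gamma=\max(\gamma_0,\omega)$. Let $a_*=\omega/(2(\gamma_0-\omega))$ if $\gamma_0>\omega$, and $a_*=\infty$ otherwise. Define the continuous function
$$T(a)=\begin{cases}\dfrac1{2\gamma_1}+\dfrac{\gamma_1+\omega-\bar\gamma}{\omega\gamma_1}\,a,& a\le a_*,\\[3mm] \dfrac{1+2a}{2\gamma_0},& a\ge a_*.\end{cases}$$

**Theorem 1 (Length of the Plateau).** *Under Assumptions 1 and 2, with either initialization, there is $\delta_0>0$ such that for every fixed $\delta\in(0,\delta_0]$,*
$$\frac{\tau_\delta}{n\log n}\longrightarrow T(a)\quad\text{in probability}.$$

The next result converts correlation into loss. Let $s_{\min}$ be the smallest nonzero singular value of $M=H^{-1/2}G\Sigma^{-1/2}$.

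**Theorem 2 (Drop of the Loss).** *Fix a task satisfying Assumption 1 with $\lim s_1>\lim s_2$, and fix $0<\Delta<\liminf s_{\min}^2/2$. There is $\eta_0>0$ with the following property. If $\eta<\eta_0$ and Assumption 2 holds, then the first step at which $L\le L(0)-\Delta$, divided by $n\log n$, converges in probability to $T(a)$.*

When $G$ has rank one, $s_{\min}^2/2$ is the entire improvement available to any adapter.

The last theorem covers the other side of $\lambda=\Theta(n)$. It places no condition on the size of the learning rates.

**Theorem 3 (Ratios on the Wrong Side).** *Under Assumption 1, take any learning rates with $\varepsilon\to\infty$. Fix $\delta,\bar L>0$ and let $N=o(n\varepsilon^4)$. W.h.p. there is no $j\le N$ with $\mathcal C_j\ge\delta$ and $\max_{i\le j}L_i\le\bar L$.*

Here $n\varepsilon^4$ equals $\lambda$ for `Init[1]` and $n^2/\lambda$ for `Init[2]`. So with `Init[2]`, no tuning of a shared constant learning rate leaves the plateau in $o(n^2)$ steps with bounded loss. By Theorem 1, LoRA+ leaves it in $O(n\log n)$ steps.

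All three theorems are proved in Appendix A.

## 5. Choosing the Ratio

**Corollary 1 (Optimal Ratio and Speedup).** *In the setting of Theorem 1:*

1. *If $\gamma_0-\gamma_1<\omega$, the unique minimizer of $T$ is $a=0$, which is the exponent of LoRA+.*
2. *If $\gamma_0-\gamma_1>\omega$, the unique minimizer is $a_*$, and $T(0)/T(a_*)=(\gamma_0-\omega)/\gamma_1>1$.*
3. *We have $T(1/4)\le\frac32T(a)$ for all $a\in[0,1/4]$. For a fixed task with $\lim s_1>\lim s_2$, $T(1/4)/T(0)\to3/2$ as $\eta\to0$.*

*Proof.* The second piece of $T$ is increasing. Since $\gamma_1>0$, the slope of the first piece has the sign of $\omega-(\gamma_0-\gamma_1)$. Together with $T(a_*)=1/(2(\gamma_0-\omega))$, this gives 1 and 2.

For 3, suppose first that $a_*\le1/4$. Then $T(1/4)=3/(4\gamma_0)$, and $T\ge1/(2\gamma_0)$ everywhere. If $a_*>1/4$, then $T$ is affine on $[0,1/4]$, and
$$T(1/4)/T(0)=1+(\gamma_1+\omega-\bar\gamma)/(2\omega)\le3/2.$$
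Finally, $\omega=O(\eta^2)$ and $\gamma_0-\gamma_1=O(\eta^2)$. Hence $a_*\to0$ and $\gamma_1/\gamma_0\to1$ as $\eta\to0$. ∎

> **Optimal ratio in this model.** If $\gamma_0-\gamma_1\le\omega$, take $\lambda=\Theta(n)$ with $\varepsilon^2\le\eta v/2$. Otherwise take $\lambda=n^{1-4a_*}$ with `Init[1]`, or $\lambda=n^{1+4a_*}$ with `Init[2]`.

**Which tasks favor LoRA+?** Suppose that $G$ has rank one, and that its singular vectors are eigenvectors of $H$ and $\Sigma$ with a common eigenvalue $\mu$. Suppose also that $\operatorname{tr}H^2=\operatorname{tr}\Sigma^2=nh$. Then $\gamma_0-\gamma_1=\eta c\mu$, and the condition in part 1 becomes
$$\mu<\frac h2\Big(1+\sqrt{1-(r+2)\eta^2v}\Big).$$
LoRA+ is thus optimal for tasks carried by directions of low variance. On directions of high variance, the noise floor damps the signal strongly, and it pays to delay its arrival.

With `Init[1]`, every exponent below one is optimal for some task. To see this, take $H=\Sigma=I$ and $y=s_1g_1x_1+\xi$. For any $R>1$, choose a small $\eta$ and the small solution $s_1$ of $2s_1=R\eta v$. The optimal exponent is then $1-2/(R-1)$. At $R=3$, equal learning rates are optimal.

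## 6. Conclusion and Limitations

In this model, the value of LoRA+ is decided by a race between the signal and the growth of gradient noise. Solving that race gives the plateau length, the optimal exponent of the ratio, and a large difference between the two initializations.

The results concern SGD on one linearized layer. They do not cover Adam, feature covariances with diverging eigenvalues, or learning-rate schedules. For tasks of higher rank, they describe only the first plateau. They identify the exponent of the best ratio but not its constant factor. We report no experiments.

## Appendix A. Proofs

Exchanging $(U,g,H)$ with $(V,x,\Sigma)$ exchanges the two initializations and preserves all constants. We therefore assume `Init[1]`.

### A.1 Conventions and Averaging

Write
$$Z=\begin{pmatrix}U\\V\end{pmatrix},\qquad \mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad P=U^\top HU,\qquad Q=V^\top\Sigma V,$$
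and $\mathcal D_{P,Q}Z=(HUQ;\Sigma VP)$. The operator $\mathcal D_{P,Q}$ is positive semidefinite for the Frobenius inner product. We have $\mathcal C=\frac12\langle Z,\mathcal GZ\rangle$ and $L=L(0)-\mathcal C+\frac12\operatorname{tr}PQ$. We use the Frobenius norm for matrices with $n$ or $2n$ rows and $r$ columns, and the operator norm for square matrices.

Time $t$ refers to step $\lfloor nt\rfloor$. The *drift* of a process is $n$ times its conditional mean increment. By (1), the drift of $Z$ is $\eta(\mathcal G-\mathcal D_t)Z$, where $\mathcal D_t=\mathcal D_{P_t,Q_t}$.

Until Section A.6, we work on a horizon $t=O(\log n)$ and stop when $\|Z\|$ exceeds a large constant. The estimates will show that this stopping does not occur. Put
$$z_t=\max\Big(\varepsilon,\max_{s\le t}\|Z_s\|\Big).$$
The symbol $\nu$ denotes a deterministic sequence $n^{-1/2+o(1)}$, which may increase from line to line. Constants $C$ do not depend on $n$ or on the small parameter $\zeta$ introduced below. Inside the proofs, $\omega,\gamma_0,\gamma_1$ take their values at width $n$.

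By Markov's inequality and a union bound, w.h.p. every increment of $Z$ has norm at most $\nu z_t$. Overshoots at stopping times are therefore negligible.

**Lemma 1 (Averaging).** *Let $X$ be an adapted process in a Hilbert space, with drift $F$. Suppose that, for some $i\in\{0,1,2\}$ and every $p$, its increments have conditional $L^p$ norm at most $C_pz_t^i/n$. Then w.h.p. there is a continuous, piecewise linear path $\hat X$ with $\hat X_0=X_0$ and*
$$\|\hat X_t-X_t\|+\|\hat X_t'-F_t\|\le\nu z_t^i .$$

*Proof.* Index by steps, and let $R_0=0$ and
$$R_{j+1}=(1-1/n)R_j+(X_{j+1}-X_j-F_j/n).$$
Then $\hat X=X-R$ has increments $(F_j+R_j)/n$, and we interpolate it linearly. Fix a dyadic level $b$ and discard the increments made after $z$ exceeds $b$. Burkholder's inequality bounds the $L^p$ norm of the resulting $R_j$ by $C_pb^in^{-1/2}$. Take a union bound over $O(n\log n)$ steps and $O(\log n)$ levels, with $p$ arbitrarily large. ∎

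### A.2 The Signal

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(H\Theta_1)\oplus\operatorname{span}(\Sigma\Theta_2)$. If $\Pi Z=0$, then $(U^\top g,V^\top x)$ is independent of $(\Theta_1^\top g,\Theta_2^\top x,\xi)$. We also have $\mathcal G=\Pi\mathcal G\Pi$.

Let $J=I-\operatorname{diag}(H,\Sigma)/\kappa$, so that $0\preceq J\preceq(1-\kappa^{-2})I$. Define a seminorm by
$$|Z|^2=\sum_{l\ge0}\|\Pi J^lZ\|_F^2 .$$
It has three properties.

- We have $\|\Pi Z\|\le|Z|\le C\|Z\|$ and $|\mathcal D_{P,Q}Z|\le C(\|P\|+\|Q\|)|Z|$. The second bound holds for arbitrary $P,Q$.
- All moments of $|(g;x)|$ are bounded, because $\Pi$ has rank at most $2k$.
- For $P,Q\succeq0$, the operator $\mathcal D_{P,Q}$ is *accretive*: the associated inner product of $Z$ with $\mathcal D_{P,Q}Z$ is nonnegative.

For the last property, let $w_l$ be the upper block of $\Pi J^lZ$. This block contributes $\kappa\sum_l\operatorname{tr}\big(w_lQ(w_l-w_{l+1})^\top\big)$, which is nonnegative by Cauchy–Schwarz. The lower block is treated in the same way.

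**Lemma 2 (Signal).** *W.h.p. there is a continuous, piecewise smooth path $Y$ with $Y_0=0$ and*
$$|Z_t-Y_t|\le\nu z_t,\qquad \|Y_t'-\eta(\mathcal G-\mathcal D_t)Y_t\|\le\nu z_t.\tag{2}$$

*Proof.* Apply Lemma 1 to $Z$ in the seminorm. This gives $\hat Z'=\eta(\mathcal G-\mathcal D_t)\hat Z+E_t$ with $|E_t|\le\nu z_t$. Solve $N'=-\eta\mathcal D_tN+E_t$ with $N_0=Z_0$. W.h.p. $|Z_0|\le\nu\varepsilon$, so accretivity gives $|N_t|\le\nu z_t$. The path $Y=\hat Z-N$ satisfies $Y'=\eta(\mathcal G-\mathcal D_t)Y+\eta\mathcal GN$, and $\|\mathcal GN\|\le C|N|$. ∎

Put $m_t=\max_{s\le t}\|Y_s\|$. Two consequences of (2) are
$$\mathcal C_t=\tfrac12\langle Y_t,\mathcal GY_t\rangle+o(1),\qquad (\|Y_t\|^2)'\le4\eta\,\mathcal C_t+o(1).\tag{3}$$

### A.3 The Noise

Let $\mu_i$ and $\tilde\mu_i$ be the eigenvalues of $H$ and $\Sigma$. Brackets $\langle\cdot\rangle$ around a single expression denote the average over $i$. Put $h=\langle\mu^2\rangle$, $\tilde h=\langle\tilde\mu^2\rangle$, and
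$$\Phi(P,Q)=(v+\operatorname{tr}PQ)Q+2QPQ.$$
Using the random matrices $P_t,Q_t$ as inputs, define symmetric $r\times r$ matrices by
$$\begin{aligned}S_i'&=\eta\mu_i\big(\eta\Phi(P,Q)-QS_i-S_iQ\big),&S_i(0)&=0,\\ \tilde S_i'&=\eta\tilde\mu_i\big(\eta\Phi(Q,P)-P\tilde S_i-\tilde S_iP\big),&\tilde S_i(0)&=\varepsilon^2I.\end{aligned}\tag{4}$$

**Lemma 3 (Second Moments).** *W.h.p.,*
$$\|P_t-\langle\mu S\rangle\|+\|Q_t-\langle\tilde\mu\tilde S\rangle\|\le C\mathcal E_t,\qquad \mathcal E_t:=\nu z_t^2+\eta\int_0^tm_sz_s\,ds,$$
*where $C$ is independent of $\eta$. Moreover, as long as $\int_0^tz_s^2ds\le1$,*
$$z_t\le C\varepsilon e^{\omega t}+C\int_0^te^{\omega(t-s)}m_s\,ds.\tag{5}$$

*Proof.* If $\Pi Z=0$, Wick's formula gives $\mathbb E[e^2V^\top xx^\top V]=\Phi(P,Q)$. For general $Z$, replacing $Z$ by $(I-\Pi)Z$ changes both sides by $O(|Z|\|Z\|)$.

Let $J_H=I-H/\kappa$, and let $X_l=U^\top J_H^lU$ for $l\ge0$. Write $\mathcal Q(S)=QS+SQ$, which is a positive semidefinite operator on symmetric matrices. Expanding (1) shows that the drift of $X_l$ is
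$$-\eta\kappa\,\mathcal Q(X_l-X_{l+1})+\eta^2\frac{\operatorname{tr}J_H^lH}{n}\Phi(P,Q)+O\big((1-\kappa^{-2})^l(\eta mz+\nu z^2)\big).\tag{6}$$
The error contains the term involving $G$, the error in $\Phi$, and the fluctuation of $g^\top J_H^lg/n$. The last is $O((1-\kappa^{-2})^ln^{-1/2})$ in every $L^p$.

The sequence $(X_l)_l$ satisfies Lemma 1 in $\ell^2$ with $i=2$. By (4), the sequence $\langle(1-\mu/\kappa)^lS\rangle$ solves (6) without the error term. The operator $(d_l)_l\mapsto(\mathcal Q(d_l-d_{l+1}))_l$ is accretive by Cauchy–Schwarz. The distance between the two sequences is therefore at most $C\mathcal E_t$. Now use $P=\kappa(X_0-X_1)$. The argument for $Q$ is the same, with an initial error of at most $\nu\varepsilon^2$.

For (5), put $\chi=\operatorname{tr}P/\sqrt h+\operatorname{tr}Q/\sqrt{\tilde h}$, which is comparable to $\|Z\|^2$. By (6), its drift is $2\omega\chi+O(z^4+mz+\nu z^2)$. Let $w_t^2$ be the maximum of $\varepsilon^2$ and the running maximum of $\hat\chi$. Then $w\asymp z$, and almost everywhere
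$$w'\le(\omega+C\nu+Cz^2)w+Cm.$$
Gronwall's inequality gives (5). ∎

We compare (4) with its deterministic scalar version. Let $p=\langle\mu u\rangle$, $q=\langle\tilde\mu\tilde u\rangle$ and $F=\frac\eta2(v+(r+2)pq)$, where
$$u_i'=2\eta\mu_iq(F-u_i),\qquad \tilde u_i'=2\eta\tilde\mu_ip(F-\tilde u_i),\qquad u_i(0)=0,\quad\tilde u_i(0)=\varepsilon^2.\tag{7}$$
Define $\rho_t=\min(\varepsilon e^{\omega t},1)$ and $t_1=\omega^{-1}\max(\log(1/\varepsilon),0)$.

**Lemma 4 (Noise Floor).** *All coordinates of (7) are nondecreasing and at most $c$. They are at most $C\rho_t^2$, and for $t\ge1$ they are at least $\rho_t^2/C$. For $t\ge t_1$, they are within $Ce^{-(t-t_1)/C}$ of $c$.*

*Proof.* The box $[0,c]^{2n}$ is invariant, since $F\le c$ on it. The gaps $F-u_i$ and $F-\tilde u_i$ are initially nonnegative, because $\varepsilon^2\le\eta v/2$. They solve a linear system with nonnegative off-diagonal coefficients, so they stay nonnegative. This proves monotonicity. It follows that $q\ge\varepsilon^2$, and then that all coordinates are at least $\varepsilon^2/C$ at time one.

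Let $w_+$ and $w_-$ be the largest and smallest of the numbers $u_i\sqrt h/\mu_i$ and $\tilde u_i\sqrt{\tilde h}/\tilde\mu_i$. While $w_+$ is small, (7) gives
$$w_+'\le2\omega(1+Cw_+)w_+,\qquad w_-'\ge2\omega(1-Cw_+)w_-.$$
This proves the two-sided bounds up to time $t_1-C$. Monotonicity and the bound $c$ extend them to later times.

Finally, let $D$ be the largest distance of a coordinate from $c$. Then $c-F\le(r+2)\eta cD$. The constant $(r+2)\eta c=1-\sqrt{1-(r+2)\eta^2v}$ is bounded away from one. Hence $D'\le-D/C$ once $p$ and $q$ are bounded below. ∎

Write $\mathrm{dev}_t=\|P_t-p_tI\|+\|Q_t-q_tI\|$.

**Lemma 5 (Tracking).** *There is a constant $\delta_1>0$ such that, whenever*
$$\mathcal I_t:=\sup_{s\le t}\frac{\mathcal E_s}{\rho_s^2}+\int_0^{\min(t,t_1)}\frac{\mathcal E_s}{\rho_s^2}\,ds\le\delta_1,$$
*we have $\mathrm{dev}_t\le C\mathcal I_t\,\rho_t^2$.*

*Proof.* Substitute $P=\langle\mu S\rangle+O(\mathcal E)$ and $Q=\langle\tilde\mu\tilde S\rangle+O(\mathcal E)$ in (4). Without these errors, $(u_iI,\tilde u_iI)$ is a solution. Let $D_t$ be the maximum of $\|S_i-u_iI\|\sqrt h/\mu_i$ and $\|\tilde S_i-\tilde u_iI\|\sqrt{\tilde h}/\tilde\mu_i$ over $i$. We argue up to the first time that $D_t/\rho_t^2$ reaches a small constant.

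In this weighted norm, the linear part of the vector field at the origin has norm $2\omega$. The other terms have Lipschitz constant $O(\rho_t^2)$. Thus
$$D'\le(2\omega+C\rho_t^2)D+C\mathcal E.$$
For any fixed $C_1$, the integral of $\rho_t^2$ up to $t_1+C_1$ is bounded. Hence $D_t\le C\mathcal I_t\rho_t^2$ on that interval.

After $t_1+C_1$, with $C_1$ large, the system is close to the fixed point $S_i=\tilde S_i=cI$. Using the equation for $c$, the linearization there is
$$(\delta S_i)'=\eta\mu_i\Big(-2c\,\delta S_i+\eta c^2\big[\operatorname{tr}(\delta P+\delta Q)I+2(\delta P+\delta Q)\big]\Big),$$
and similarly for $\tilde S_i$. In the unweighted maximum norm $\bar D$, the bracket has norm at most $2(r+2)\bar D$. Since $(r+2)\eta c$ is bounded away from one, $\bar D'\le-\bar D/C+C\mathcal E$.

The two norms are equivalent, so $D_t\le C\mathcal I_t\rho_t^2$ throughout. For small $\delta_1$, the stopping time is not reached. Lemma 3 completes the proof. ∎

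### A.4 Proof of Theorem 1

Let $K_t=K(p_t,q_t)$. By Lemma 4, $K_t$ is nonincreasing in the semidefinite order, and
$$\lambda_{\max}(K_t)\ge\gamma_1>\eta s_2\ge\lambda_2(K_t).\tag{8}$$
Also $\eta(\mathcal G-\mathcal D_t)=K_t+O(\mathrm{dev}_t)$. Define
$$\Lambda(t,s)=\exp\int_s^t\lambda_{\max}(K_u)\,du,\qquad b_t=n^{-1/2}\max_{s\le t}\rho_s\Lambda(t,s).$$
Up to an error with bounded integral, $\lambda_{\max}(K_t)$ equals $\gamma_0$ before $t_1$ and $\gamma_1$ after it. Hence $b_t\asymp n^{-1/2}\varepsilon e^{\bar\gamma t}$ until $t_1$, after which $b_t$ grows at rate $\gamma_1$. It reaches $1$ at time $(T(a)+o(1))\log n$. This time is after $t_1$ when $a<a_*$, and is at most $t_1+o(\log n)$ when $a\ge a_*$.

Fix a small $\zeta>0$ and put $t_*=(T(a)-\zeta)\log n$, rounded to a multiple of $1/n$. Below, $\beta>0$ is a small constant that may depend on $\zeta$.

#### Step 1. The signal is at most $n^{o(1)}b_t$

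We claim that w.h.p., for all $t\le t_*$,
$$m_t\le n^{o(1)}b_t,\qquad z_t\le C\rho_t+n^{o(1)}b_t,\qquad \mathrm{dev}_t\le n^{-\beta}\min(1,nb_t^2).\tag{9}$$

Suppose that $a<a_*$. Then $b_t\le n^{-2\beta}\rho_t$ on $[0,t_*]$. As long as $\mathrm{dev}_t\le n^{-\beta/2}\rho_t^2$, we have $z_t\le C\rho_t$, and (2) gives
$$\|Y\|'\le\big(\lambda_{\max}(K_t)+Cn^{-\beta/2}\big)\|Y\|+\nu\rho_t.$$
Thus $m_t\le n^{o(1)}b_t$ and $\mathcal E_t\le n^{-2\beta+o(1)}\rho_t^2$. Lemma 5 improves the assumed bound to $\mathrm{dev}_t\le n^{-\beta}\rho_t^2$, which closes the argument. Since $\rho_t\le\min(1,\sqrt n\,b_t)$, (9) follows.

Suppose that $a\ge a_*$. Then $\gamma_0>\omega$, and $\rho_t,b_t\le n^{-2\beta}$ on $[0,t_*]$. Let $C_0$ be large. As long as $z_t\le C_0\rho_t+n^\beta b_t$, the inequality $\|Y\|'\le\gamma_0\|Y\|+\nu z$ gives $m_t\le n^{o(1)}b_t$. Then (5) gives $z_t\le C\rho_t+n^{o(1)}b_t$ with $C$ independent of $C_0$, which closes the argument.

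It remains to bound the deviation in this case. We always have $\mathrm{dev}_t\le C(z_t^2+\rho_t^2)\le n^{-\beta}$. Until $b_t/\rho_t$ reaches $n^{-1/4}$, Lemma 5 gives $\mathrm{dev}_t\le n^{-1/5}\rho_t^2$. Afterwards, $C(z_t^2+\rho_t^2)\le n^{1/2+o(1)}b_t^2$. This proves (9).

By (3) and (9), $\mathcal C_t=o(1)$ on $[0,t_*]$. So $\tau_\delta>nt_*$ w.h.p.

#### Step 2. The signal is at least $n^{-o(1)}b_{t_*}$ at time $t_*$

Let $\psi$ be a unit top eigenvector of $K_{t_*}$. Solve the deterministic equation $\psi_t'=-K_t\psi_t$ backward from $\psi_{t_*}=\psi$, and abbreviate $\Lambda_t=\Lambda(t_*,t)$. We first show that
$$n^{-o(1)}\Lambda_t\le\|\psi_t\|\le\Lambda_t,\qquad |\psi_t^\top w|\le n^{o(1)}\Lambda_t|w|\quad\text{for all }w\in\mathbb R^{2n}.\tag{10}$$

Let $\varrho_t$ be the Rayleigh quotient of $K_t$ at $\psi_t$. Since $K_t'\preceq0$,
$$-\varrho_t'\ge2\|(K_t-\varrho_t)\psi_t\|^2/\|\psi_t\|^2\ge2\operatorname{dist}(\varrho_t,\operatorname{spec}K_t)^2 .$$
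In particular $\varrho_t\ge\gamma_1$. By (8), the distance is then at least $(\lambda_{\max}(K_t)-\varrho_t)/C$. As $\varrho_t$ is bounded, we get $\int(\lambda_{\max}(K_t)-\varrho_t)^2dt\le C$. By Cauchy–Schwarz, the integral without the square is $O(\sqrt{\log n})$. Since $-(\log\|\psi_t\|)'=\varrho_t$, the bounds on $\|\psi_t\|$ follow.

For the last bound in (10), propagate $w$ from $t$ to $t_*$ by $K_s$. Split the result as in Lemma 2. One part has seminorm at most $|w|$, and the other has norm at most $Ct_*\Lambda_t|w|$. It therefore suffices to show $|\psi^\top w|\le C|w|$. Put $D=\eta\mathcal G-K_{t_*}$ and $\gamma=\lambda_{\max}(K_{t_*})$. Then $\psi=(\gamma+D)^{-1}\eta\mathcal G\psi$, and accretivity gives $|(\gamma+D)^{-1}w|\le|w|/\gamma$. This proves (10).

Now let $Z^1$ be the first column of $Z$, and sum the increments of $\psi_t^\top Z_t^1$. The drifts involving $K_t$ cancel, up to the discretization error. By (9), (10) and $\Lambda_tb_t\le b_{t_*}$,
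$$\psi^\top Z^1_{t_*}=\psi_0^\top Z_0^1+\mathcal M+O(n^{-\beta+o(1)}b_{t_*}).\tag{11}$$
Here $\mathcal M$ is a martingale whose increments are the centered versions of $(\eta/n)\Xi_t$, with
$$\Xi_t=e\,\big[(\psi_U^\top g)(V^\top x)_1+(\psi_V^\top x)(U^\top g)_1\big],\qquad(\psi_U;\psi_V)=\psi_{t+1/n}.$$

Let $\mathcal W_t$ be the second moment of $\Xi_t$ when $U^\top g$ and $V^\top x$ are replaced, also inside $e$, by fresh independent vectors with laws $\mathcal N(0,p_tI)$ and $\mathcal N(0,q_tI)$. This number is deterministic. The label noise alone gives $\mathcal W_t\ge\rho_t^2\|\psi_t\|^2/C$ for $t\ge1$. We claim that
$$\operatorname{Var}(\Xi_t\mid\text{past})=\mathcal W_t+O\big(n^{o(1)}\Lambda_t^2(\mathrm{dev}_t+|Z_t|z_t)\big).\tag{12}$$

Indeed, replacing $Z$ by $(I-\Pi)Z$ costs $O(\Lambda_t^2|Z|z)$. After that replacement, condition on $(\Theta_1^\top g,\Theta_2^\top x,\xi)$ and apply Wick's formula. The matrix $Z$ enters only through $P$, $Q$, $\psi_U^\top HU$ and $\psi_V^\top\Sigma V$. By (10), the last two are $O(n^{o(1)}\Lambda_t|Z|)$. Each term containing one of them has another factor of size $O(\Lambda_tz)$. Replacing these four quantities by $p_tI,q_tI,0,0$ therefore gives $\mathcal W_t$ within the stated error. The mean of $\Xi_t$ is $O(n^{o(1)}\Lambda_t|Z|)$, which proves (12).

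Let $\mathcal W$ be the sum of $(\eta/n)^2\mathcal W_t$ over all steps. By (10) and the definition of $b_{t_*}$, we have $\mathcal W\ge n^{-o(1)}b_{t_*}^2$. By (9) and (12), the conditional variances of the increments of $\mathcal M$ sum to $\mathcal W+O(n^{-\beta+o(1)}b_{t_*}^2)$ w.h.p. Their conditional fourth moments sum to $O(n^{-1+o(1)}b_{t_*}^4)$.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). If the conditional variances of a martingale difference array sum to $1+o_P(1)$, and the conditional fourth moments sum to $o_P(1)$, then the sum converges in law to $\mathcal N(0,1)$. We apply it conditionally on $Z_0$, for $Z_0$ in a set of probability tending to one. It gives, w.h.p.,
$$|\psi_0^\top Z_0^1+\mathcal M|\ge\sqrt{\mathcal W}/\log n.$$
Since $b_{t_*}\ge n^{-C\zeta}\gg\nu$, equations (11) and (2) yield
$$\|Y_{t_*}\|\ge n^{-o(1)}b_{t_*}.\tag{13}$$

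#### Step 3. The signal reaches constant size

The rest of the proof is deterministic. It uses the standard device of an invariant cone defined by an indefinite quadratic form.

**Lemma 6 (Invariant Cone).** *Let $\bar K_t$ be symmetric, bounded, Lipschitz and nonincreasing. Let $\ell>0$ be at distance at least $d$ from all its spectra, and suppose that $\|Y'-\bar K_tY\|\le\frac d2\|Y\|$. Put $\mathcal V=\langle Y,(\bar K_t-\ell)^{-1}Y\rangle$. If $\mathcal V\ge\|Y\|^2/C>0$ at time $t_0$, then*
$$\|Y_t\|\ge e^{\ell(t-s)}\|Y_s\|/C'\qquad\text{for }t_0\le s\le t.$$

*Proof.* The derivative of $(\bar K_t-\ell)^{-1}$ is positive semidefinite, so $\mathcal V'\ge2\ell\mathcal V+\|Y\|^2$. The ratio $R=\mathcal V/\|Y\|^2$ therefore satisfies $R'\ge1-CR$ while it is nonnegative. It is also at most $1/d$. Hence $\mathcal V\asymp\|Y\|^2$ for all $t\ge t_0$, and $\mathcal V$ grows at rate at least $2\ell$. ∎

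*Entering the cone.* Let $\gamma_*=\gamma_1$ if $a<a_*$, and $\gamma_*=\gamma_0$ otherwise. Fix a small $\iota>0$, independent of $\zeta$, and consider the curve
$$t\longmapsto b_{t_*}n^{-\iota\zeta/2}e^{-(\gamma_*-\iota)(t_*-t)}.$$
By (9), $\|Y\|$ is below this curve at time $t_*-\zeta\log n$. By (13), it is above it at time $t_*$. Let $t_0$ be the first crossing in between.

At $t_0$, we have $\|Y\|\ge n^{-C\zeta}$, and the left logarithmic derivative of $\|Y\|$ is at least $\gamma_*-\iota$. By (2), the Rayleigh quotient of $K_{t_0}$ at $Y_{t_0}$ is at least $\gamma_*-\iota-o(1)$. The top eigenvalue of $K_{t_0}$ is $\gamma_*+o(1)$. By (8), all but a fraction $O(\iota)$ of $\|Y_{t_0}\|^2$ lies along the top eigenvector.

For small $\iota$, the initial condition of Lemma 6 thus holds for
$$\bar K_t=K_t,\qquad \ell_1=(\eta s_2+\gamma_1)/2.$$
When $a\ge a_*$, we have $K_{t_0}=\eta\mathcal G+o(1)$, so it also holds for
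$$\bar K_t=\eta\mathcal G,\qquad \ell_0=(\max(\omega,\eta s_2)+\gamma_0)/2>\omega.$$
In that case, (9) shows that $\|Y_s\|$ is below the curve for every $s<t_0$. Taking $\gamma_0-\iota>\ell_0$, we get $\|Y_s\|\le\|Y_{t_0}\|e^{-\ell_0(t_0-s)}$ for all such $s$.

*Staying in the cone.* The forcing $\nu z$ in (2) is negligible compared with $n^{-C\zeta}$. Lemma 6 therefore applies to $(K_t,\ell_1)$ as long as $\mathrm{dev}_t$ is below a small constant. We show that this continues until $\|Y\|$ reaches a small constant $\delta_2$, independent of $\zeta$. Note that while the lemma applies and $m_t\le\delta_2$,
$$\int_{t_0}^tm_s\,ds\le C\delta_2+o(1).\tag{14}$$

If $a<a_*$, then $\rho_t=1$ after $t_0$, and $\mathcal I_{t_0}=o(1)$. By (14), $\mathcal I_t\le C\delta_2+o(1)$. Lemma 5 gives $\mathrm{dev}_t\le C\delta_2+o(1)$, as required.

If $a\ge a_*$, put $t_2=t_1-C_2$ for a large constant $C_2$. Consider $t\le t_2$, as long as $z_t$ is below a small constant and $\int_0^tz^2\le1$. Lemma 6 applies to $(\eta\mathcal G,\ell_0)$ and gives
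$$m_s\le Cm_te^{-\ell_0(t-s)}\qquad\text{for all }s\le t.$$
By (5), $z_t\le C\rho_t+Cm_t$. Both $z_t$ and $\int_0^tz^2$ therefore stay small if $C_2$ is large and $\delta_2$ is small. So does $\mathrm{dev}_t\le C(z_t^2+\rho_t^2)$.

Suppose that $t_2$ is reached with $m_{t_2}\le\delta_2$. Then for $s\le t_2$,
$$m_s\le C\delta_2\,\rho_se^{-(\ell_0-\omega)(t_2-s)},$$
where $C$ now depends on $C_2$. Hence $\mathcal I_{t_2}\le C\delta_2+o(1)$. After $t_2$, $\rho_t$ is bounded below, so (14) preserves this bound on $\mathcal I_t$. Lemma 5 again gives $\mathrm{dev}_t\le C\delta_2+o(1)$.

*Conclusion.* In both cases, $\|Y\|$ reaches $\delta_2$ by time $t_0+C\zeta\log n$. By Lemma 6, it was at most $\delta_2/2$ a bounded time earlier. By (3), $\mathcal C_t\ge\delta_2^2/C=:\delta_0$ at some time in between. Thus, for $\delta\le\delta_0$, w.h.p.
$$T(a)-\zeta-o(1)\le\frac{\tau_\delta}{n\log n}\le T(a)+C\zeta.$$
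Since $\zeta$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 2

The lower bound follows from Step 1 and $L\ge L(0)-\mathcal C$. In the rest of this proof, constants $C$ and $\delta_i$ are independent of $\eta$.

*A drop of constant size.* Choose $t_0$ as in Step 3, with $\iota\le\eta^2$. The Rayleigh quotient of $\mathcal G$ at $Y_{t_0}$ is at least $s_1-C\eta$, because $K_{t_0}\preceq\eta\mathcal G$ and $\gamma_1\ge\gamma_0-C\eta^2$. Rescale time by $\eta$ and apply Lemma 6 to $\bar K=\mathcal G$ with $\ell=(s_1+s_2)/2$. For small $\eta$, it applies as long as $z_t$ is below a small constant. It gives $\eta\int_{t_0}^tm_sds\le Cm_t+o(1)$, and hence
$$\mathcal E_t\le Cm_tz_t+o(1).$$

By (9) and $c\le\eta v$, we have $z_{t_0}\le C\sqrt\eta$. While $z\le1$, we have $\Phi(P,Q)\preceq CQ$. If $w$ is a unit top eigenvector of $S_i$, then (4) gives
$$w^\top S_i'w\le\eta\mu_i\big(C\eta-2\lambda_{\max}(S_i)\big)\,w^\top Qw.$$
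So $S_i\preceq C\eta I$, and likewise $\tilde S_i\preceq C\eta I$. Lemma 3 now yields $z_t^2\le C\eta+Cm_tz_t$, and therefore $z_t\le C(\sqrt\eta+m_t)$.

It follows that $\|Y\|$ reaches any sufficiently small constant $\delta_3$ by time $t_0+O_\eta(\zeta\log n)$, provided that $\eta\le\delta_3^2$. It doubles during the last $C/\eta$ units of that period. By (3), at some time we have $\mathcal C\ge\delta_3^2/C$ and $z\le C\delta_3$. At that time,
$$L-L(0)\le-\delta_3^2/C+C\delta_3^4\le-\delta_4<0.$$

*The gradient is bounded below.* Consider the region
$$L(0)-\Delta\le L\le L(0)-\delta_4/2,\qquad\|U^\top U-V^\top V\|_F\le2.$$
The loss bounds $UV^\top$ there. The identity
$$\|U^\top U\|_F^2+\|V^\top V\|_F^2=\|U^\top U-V^\top V\|_F^2+2\|UV^\top\|_F^2$$
then bounds $Z$.

Put $W=H^{1/2}UV^\top\Sigma^{1/2}$ and $R=M-W$, and let $\vartheta=\|\nabla_ZL\|$. The quantities $RW^\top$, $R^\top W$ and $\langle R,W\rangle$ are all $O(\vartheta)$. Moreover,
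$$L(0)-L=\langle R,W\rangle+\tfrac12\|W\|_F^2.$$
Suppose that $\vartheta$ is small. Then the top singular value $w$ of $W$ is bounded below. Its singular vectors $\bar u,\bar v$ satisfy $M\bar v=w\bar u+O(\vartheta)$ and $M^\top\bar u=w\bar v+O(\vartheta)$. So $w$ is within $O(\vartheta)$ of a nonzero singular value of $M$. This gives $L(0)-L\ge s_{\min}^2/2-O(\vartheta)>\Delta$, a contradiction. Hence $\vartheta\ge\delta_5>0$ on the region.

*Descent.* The processes $L$ and $U^\top U-V^\top V$ satisfy Lemma 1 with $i=0$. The drift of $L$ is $-\eta\vartheta^2+O(\eta^2)$. The drift of $U^\top U-V^\top V$ is $O(\eta^2)$, because its first-order terms cancel in (1).

For small $\eta$, the loss therefore decreases at rate at least $\eta\delta_5^2/2$ in the region, up to a total error $o(1)$. In time $C/\eta$, the difference $U^\top U-V^\top V$ changes by only $O(\eta)$. So the trajectory leaves the region through $L\le L(0)-\Delta$ within that time. Letting $\zeta\to0$ completes the proof. ∎

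### A.6 Proof of Theorem 3

Put $\bar U=\varepsilon U$, $\bar V=V/\varepsilon$ and $\alpha=\eta\varepsilon^2$. The increments in (1) become
$$\frac\alpha n\,e\,gx^\top\bar V\quad\text{for }\bar U,\qquad\frac{\alpha}{n\varepsilon^4}\,e\,xg^\top\bar U\quad\text{for }\bar V.$$
W.h.p. the singular values of $\bar V_0$ lie in $[1/2,2]$, and $\|G\bar V_0\|=o(1)$. Condition on such an initialization.

Suppose that $\alpha>\varepsilon\sqrt n$. Then $\bar V_1=\bar V_0$, and
$$\|\bar U_1\|\ge\varepsilon\,|y|\,\|\bar V_0^\top x\|\,\|g\|/\sqrt n\to\infty$$
in probability. So $L_1>\bar L$ w.h.p., and the claim holds.

Now let $\alpha\le\varepsilon\sqrt n$. Let $\tau$ be the minimum of $N$ and the first step at which $L>\bar L$ or $\|\bar V-\bar V_0\|>1/4$. Before $\tau$, we have $\|\bar U\|\le C$. Bounding the drift of $\bar V$, and applying Doob's inequality to its martingale part, gives
$$\mathbb E\max_{j\le\tau}\|\bar V_j-\bar V_0\|\le\frac{C\alpha}{\varepsilon^4}\Big(\frac{\mathbb E\tau}n+\sqrt{\frac{\mathbb E\tau}n}\Big).\tag{15}$$
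If $\alpha$ is at most a large constant $C_1$, this tends to zero because $\tau\le N=o(n\varepsilon^4)$.

If $\alpha>C_1$, the label noise makes the conditional mean increment of $\|\bar U\|^2$ before $\tau$ at least
$$\frac{\alpha^2}{Cn}-\frac{C\alpha}n\ge\frac{\alpha^2}{2Cn}.$$
Each increment of $\bar U$ before $\tau$ has conditional fourth moment at most $C\alpha^4/n^2$. The last one therefore has second moment at most $C(\alpha^2/n)\sqrt{\mathbb E\tau}$. Optional stopping gives
$$\frac{\alpha^2}{Cn}\,\mathbb E\tau\le\mathbb E\|\bar U_\tau\|^2\le C+\frac{C\alpha^2}n\sqrt{\mathbb E\tau}.$$
Hence $\mathbb E\tau\le C(1+n/\alpha^2)$. The right side of (15) is then at most $C(1+\alpha/\sqrt n)/\varepsilon^4$, which tends to zero.

In both cases, $\bar V=\bar V_0+o(1)$ up to $\tau$ w.h.p., so the stopping is not caused by $\bar V$. At every $j\le\tau$ with $L_j\le\bar L$, we conclude that
$$|\mathcal C_j|\le\|\bar U_j\|\,\|G\bar V_j\|=o(1).\qquad∎$$
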